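# Fast and Slow Comparative Learning: The Optimal Rate for Every Pair of Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative learning, the labels come from a source class $S$ and the learner competes with a benchmark class $B$. Hu and Peale (2022) placed the sample complexity between roughly $d/\varepsilon$ and $d/\varepsilon^2$, where $d$ is the mutual VC dimension. A theorem of Zou (2026) removes the logarithmic factors from their upper bound but leaves the quadratic gap.

We determine the dependence on $\varepsilon$ and $\delta$ for every pair of partial binary classes with $2\le d<\infty$. Only two rates occur. If the *mutual diameter* $\Delta$ is finite, then $O((\Delta+\log(1/\delta))/\varepsilon)$ data points suffice. If it is infinite, the sample complexity for all small $\varepsilon$ is $\Theta((k+\log(1/\delta))/\varepsilon^2)$ with absolute constants, where $k$ is the *mutual set-VC dimension*. We also find, up to absolute constants, the worst-case sample complexity given $d$ and $\mathsf{VC}(S)$. The main tool is a randomized shifting argument that controls leave-one-out error by the Rademacher complexity of $B$ on sets shattered by $S$.

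## 1 Introduction

PAC learning has two classic rates. Reaching error $\varepsilon$ takes order $1/\varepsilon$ data points when the labels come from a known VC class. Coming within $\varepsilon$ of the best hypothesis in that class takes order $1/\varepsilon^2$ data points when the labels are arbitrary.

*Comparative learning*, introduced by Hu and Peale (2022), lies between these settings. The labels are given by an unknown hypothesis in a source class $S$. With probability $1-\delta$, the learner must come within $\varepsilon$ of the smallest error in a benchmark class $B$. Let $d=\mathsf{VC}(S,B)$ be the largest size of a set shattered by both classes, and write $L=\ln(1/\delta)$. For $d\ge2$, the main theorem of Hu and Peale (their Theorem 3.1) states that

$$
\Omega\Big(\frac{d+L}{\varepsilon}\Big)\le \#\mathsf{CompL}(S,B,\varepsilon,\delta)\le O\Big(\frac{d\log^2(d/\varepsilon)+L}{\varepsilon^2}\Big). \tag{1}
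$$

Their upper bound is a reduction to agnostic learning of a partial class, so the optimal learner of Zou (2026) improves it to $O((d+L)/\varepsilon^2)$. No bound in terms of $d$ alone can do better. For a given pair $(S,B)$, however, these results do not say whether the rate is $1/\varepsilon$, $1/\varepsilon^2$, or something in between. This paper answers that question.

### 1.1 Two Rates for Comparative Learning

Suppose two benchmarks give opposite labels on a very large set that $S$ shatters. The source can then imitate a slightly biased coin on this set, and finding the better benchmark takes order $1/\varepsilon^2$ data points. We call the supremum of the sizes of such sets the *mutual diameter* $\Delta$. We show that this is the only obstruction to the fast rate.

Finiteness of $\Delta$ says little about either class separately. For example, let $S$ and $B$ consist of the indicators of the independent sets and of the cliques of an infinite graph. Both classes may have infinite VC dimension, and two benchmarks may differ at infinitely many individuals. Still $\Delta\le2$, because two cliques cover at most two vertices of an independent set.

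There are two difficulties in proving the fast rate. First, the learner must exploit $S$ on the regions where benchmarks disagree, although it may be unable to learn either class. Second, excess error can be negative, so a bound in expectation does not give a bound in probability. The usual conversion adds a term of order $\sqrt{\mathsf{err}(b)L/n}$ for $n$ data points, which destroys the fast rate.

### 1.2 Our Contributions

**The rate for every pair.** Let $2\le d<\infty$. Theorem 3.1, together with the lower bound in (1), gives

$$
\begin{aligned}
\Delta<\infty:&\qquad \Omega\big((d+L)/\varepsilon\big)\le\#\mathsf{CompL}\le O\big((\Delta+L)/\varepsilon\big),\\
\Delta=\infty:&\qquad \#\mathsf{CompL}=\Theta\big((k+L)/\varepsilon^2\big)\quad\text{for all sufficiently small }\varepsilon .
\end{aligned}
$$

Here $k\in[1,d]$ is the mutual set-VC dimension, and all hidden constants are absolute. The linear dependence on $\Delta$ is necessary even for some pairs with $d=1$ (Theorem 7.1).

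**The optimal bound in terms of two VC dimensions.** Among pairs with $\mathsf{VC}(S,B)\le d$ and $\mathsf{VC}(S)\le D$, the worst-case sample complexity is

$$
\Theta\left(\min\left\{\frac{d+L}{\varepsilon^2},\ \frac{\sqrt{(d+L)(D+L)}}{\varepsilon}\right\}\right) \tag{2}
$$

(Theorem 3.2). Learning the source itself takes order $(D+L)/\varepsilon$ data points. So for constant $d$ and $\delta$, competing with $B$ saves a square root in $D$.

**Leave-one-out learning.** Our upper bounds come from the *mutual Rademacher complexity* $R_n$. For every pair and every $n$, the optimal excess number of leave-one-out mistakes on at most $n$ individuals lies between $R_n/2$ and $R_n$ (Theorem 4.1).

### 1.3 Related Work

When $S$ contains all functions and $B$ is total, the task is agnostic learning with deterministic labels, and $\Delta$ is the Hamming diameter of $B$. For this case, Ben-David and Urner (2014) proved the dichotomy up to logarithmic factors and introduced set shattering. Bousquet and Zhivotovskiy (2021) extended the fast rate to bounded noise.

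Ben-David, Hanneke, Mansouri and Shaeiri (2026) sharpened the finite-diameter bound in this case to $\widetilde O(\Delta^{1/3}d^{2/3}/\varepsilon)$ for constant $\delta$. Their learner relies on memorization, which cannot handle the infinite disagreement regions of a general pair. For infinite diameter, they bound the coefficient of $1/\varepsilon^2$ below by the set-VC dimension and above by a perturbation VC dimension, up to logarithms, and ask whether the two match. Theorem 3.1 shows that the set-VC dimension is the correct coefficient. We do not decide whether the two dimensions are equal.

Ashkezari and Urner (2025) study proper comparative learning and give sufficient conditions for each of the two rates. As we recall it, their condition for the slow rate is of the same kind as $\Delta=\infty$. We therefore claim as new neither the parameter $\Delta$ nor the fact that $\Delta=\infty$ forces the slow rate. To our knowledge, the converse was not known.

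Our shifting lemma is a randomized, weighted form of Haussler's (1995) shifting proof of the one-inclusion density bound of Haussler, Littlestone and Warmuth (1994). For unrestricted labels, Dughmi, Kalayci and York (2025) identified the optimal leave-one-out excess error with Rademacher complexity, and Zou (2026) treated partial classes.

Section 5 uses the forward and reverse martingales of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023) and the threshold rounding of Mathiasen, Qian and Zhivotovskiy (2026). Absorbing variance in an offset term is also an established idea (Liang, Rakhlin and Sridharan, 2015; Zhivotovskiy and Hanneke, 2016). The new ingredient is a leave-one-out rule that can pay for such an offset against all benchmarks at once.

### 1.4 Paper Organization

Section 2 gives definitions and known results. Section 3 states the main theorems. Section 4 constructs leave-one-out rules, and Section 5 turns them into a learner. Section 6 bounds $R_n$ by the mutual set-VC dimension. Section 7 proves the lower bounds.

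## 2 Preliminaries

A hypothesis class is a non-empty subset of $\{-1,1,*\}^X$, where $*$ is the undefined label. It is *total* if it never uses $*$. Following Hu and Peale, we take all data distributions to be discrete.

For a distribution $\mu$ over $X\times\{-1,1\}$, let $\mathsf{err}(h)=\Pr_{(x,y)\sim\mu}[h(x)\ne y]$. We call $\mu$ *consistent with $S$* if $\mathsf{err}(s)=0$ for some $s\in S$. The *excess error* of a model $f:X\to\{-1,1\}$ is $\mathsf{err}(f)-\inf_{b\in B}\mathsf{err}(b)$.

The sample complexity $\#\mathsf{CompL}(S,B,\varepsilon,\delta)$ is the least $n$ with the following property: some possibly randomized learner, given $n$ i.i.d. points from any $\mu$ consistent with $S$, has excess error at most $\varepsilon$ with probability at least $1-\delta$. Throughout, $L=\ln(1/\delta)$. Asymptotic notation hides absolute constants unless we say otherwise.

### 2.1 Complexity Measures for Pairs of Classes

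A class $H$ *shatters* $U\subseteq X$ if every function $U\to\{-1,1\}$ is the restriction of a member of $H$. It *set-shatters* disjoint sets $U_1,\dots,U_k$ if for every $\xi\in\{-1,1\}^k$ some $h\in H$ equals $\xi_j$ on all of $U_j$ for every $j$.

**Definition 2.1.** The *mutual diameter* $\Delta=\Delta(S,B)$ is the supremum of $|U|$ over sets $U$ shattered by $S$ for which some $b,b'\in B$ satisfy $\{b(x),b'(x)\}=\{-1,1\}$ for all $x\in U$. We write $\Delta_n=\min\{\Delta,n\}$.

**Definition 2.2.** The *mutual set-VC dimension* $\mathsf{SVC}(S,B)$ is the supremum of all $k$ such that, for every $m$, the class $B$ set-shatters $k$ disjoint sets of size $m$ whose union is shattered by $S$.

For $y\in\{-1,1\}$ and $u\in\{-1,1,*\}$, let $y\diamond u$ be $1$ if $u=y$ and $-1$ otherwise.

**Definition 2.3.** For finite $U\subseteq X$ and uniformly random $\sigma:U\to\{-1,1\}$, let

$$
R(B,U)=\mathbb E_\sigma\max_{b\in B}\sum_{x\in U}\sigma(x)\diamond b(x).
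$$

The *mutual Rademacher complexity* $R_n$ is the maximum of $R(B,U)$ over sets $U$ of size at most $n$ shattered by $S$, including $U=\emptyset$.

**Claim 2.4.** We have $\mathsf{SVC}(S,B)\le\mathsf{VC}(S,B)\le\Delta\le\mathsf{VC}(S)$ and $0\le R_n\le\Delta_n$. Also, $\mathsf{SVC}(S,B)\ge1$ if and only if $\Delta=\infty$.

*Proof.* The first chain follows from the definitions. The equivalence holds because, in Definition 2.1, $b$ is constant on at least half of $U$.

To bound $R_n$, let $b$ and $b'$ be maximizers for $\sigma$ and $-\sigma$. The sum $\sigma(x)\diamond b(x)+(-\sigma(x))\diamond b'(x)$ equals $2$ if $b(x)=\sigma(x)$ and $b'(x)=-\sigma(x)$, and is at most $0$ otherwise. The first case occurs for at most $\Delta_n$ individuals in $U$. Summing and taking expectations gives $2R(B,U)\le2\Delta_n$. ∎

### 2.2 Known Results

Besides the lower bound in (1), which holds for $\varepsilon,\delta\in(0,1/4)$, we use four results. In the first three, $U$ is a finite set of size $u$.

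- **(F1)** (Zou, 2026, Section 2.) Every $H\subseteq\{-1,1,*\}^U$ satisfies $R(H,U)=O(\sqrt{\mathsf{VC}(H)\,u})$. This is classical for total classes. We need it only for Theorem 3.2.
- **(F2)** (Alon, Hanneke, Holzman and Moran, 2021.) For every $H\subseteq\{-1,1,*\}^U$, there is a total class of size $u^{O(\mathsf{VC}(H)\log u)}$ containing an extension of every $h\in H$.
- **(F3)** (Dudley, 1967.) For non-empty $F\subseteq\{-1,1\}^U$, let $\mathcal P(\gamma)$ be the largest size of a subset of $F$ with pairwise Hamming distances at least $\gamma u$. Then $R(F,U)=O\big(\sqrt u\int_0^1\sqrt{\ln\mathcal P(r^2)}\,dr\big)$.
- **(F4)** (The agnostic lower bound; see Anthony and Bartlett, 1999, Theorem 5.2.) There is an absolute constant $c_1\in(0,1/2)$ such that the following holds for $k\ge1$ and $\alpha,\delta\le c_1$. Agnostically learning $\{-1,1\}^{[k]}$ with excess error $3\alpha$ and failure probability $3\delta$ requires more than $c_1(k+L)/\alpha^2$ data points, even for randomized learners.

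## 3 Sample Complexity of Comparative Learning

Let $c_0>0$ be a sufficiently small absolute constant.

**Theorem 3.1.** Let $S,B\subseteq\{-1,1,*\}^X$ satisfy $\mathsf{VC}(S,B)<\infty$, and let $\varepsilon,\delta\in(0,c_0)$.

1. If $\Delta<\infty$, then
$$\#\mathsf{CompL}(S,B,\varepsilon,\delta)=O\Big(\frac{\Delta+L}{\varepsilon}\Big).$$
2. If $\Delta=\infty$, then $k:=\mathsf{SVC}(S,B)\ge1$, and there is a finite $u_0$ depending only on $(S,B)$ such that
$$\Omega\Big(\frac{k+L}{\varepsilon^2}\Big)\le\#\mathsf{CompL}(S,B,\varepsilon,\delta)\le O\Big(\frac{k+L}{\varepsilon^2}+\frac{u_0}{\varepsilon}\Big).$$

Thus every pair with $2\le\mathsf{VC}(S,B)<\infty$ has sample complexity $\Theta(L/\varepsilon)$ or $\Theta(L/\varepsilon^2)$, with constants depending on the pair. The bounds match up to absolute constants when $L\ge\Delta$ in the first case, and when $\varepsilon\le1/u_0$ in the second.

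**Theorem 3.2.** Let $2\le d\le D<\infty$ be integers and let $\varepsilon,\delta\in(0,c_0)$. The maximum of $\#\mathsf{CompL}(S,B,\varepsilon,\delta)$ over all domains and all pairs with $\mathsf{VC}(S,B)\le d$ and $\mathsf{VC}(S)\le D$ is given by (2).

The upper bounds in both theorems come from one learner.

**Theorem 3.3.** Let $S,B\subseteq\{-1,1,*\}^X$, $n\ge3$ and $\delta\in(0,1/4)$. There is a deterministic learner that, given $n$ i.i.d. points from any $\mu$ consistent with $S$, has excess error

$$
O\left(\frac{R_n+\sqrt{\Delta_nL}+L}{n}\right)
$$

with probability at least $1-\delta$.

**Lemma 3.4.** If $\mathsf{VC}(S,B)<\infty$ and $k=\mathsf{SVC}(S,B)\ge1$, then there is a finite $u_0=u_0(S,B)$ such that $R_n\le O(\sqrt{kn})+u_0$ for all $n$.

We derive the first two theorems now. Theorem 3.3 is proved in Sections 4 and 5, and Lemma 3.4 in Section 6.

*Proof of Theorem 3.1.* By Claim 2.4, the excess error in Theorem 3.3 is $O((\Delta+L)/n)$. This gives part 1. In part 2, Lemma 3.4 and $\Delta_n\le n$ bound the excess error by $O(\sqrt{(k+L)/n}+(u_0+L)/n)$. The lower bound is part 1 of Theorem 7.1. ∎

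*Proof of Theorem 3.2.* A set shattered by $S$ has size at most $D$, and $B$ has VC dimension at most $d$ on it. By (F1), $R_n=O(\sqrt{d\min\{n,D\}})$. Since $\Delta_n\le\min\{n,D\}$, Theorem 3.3 gives excess error

$$O\big((\sqrt{(d+L)\min\{n,D\}}+L)/n\big).$$

This is at most $\varepsilon$ when $n$ is a large constant times either term in (2). The lower bound is part 2 of Theorem 7.1. ∎

For an individual pair with $\Delta<\infty$ and constant $\delta$, we determine the rate but not its coefficient. Theorem 3.3 is not always tight in this respect. If $S$ contains all functions and $B$ consists of two total functions, then $\sup_nR_n=\Theta(\sqrt\Delta)$, whereas Ben-David et al. (2026) achieve $\widetilde O(\Delta^{1/3}/\varepsilon)$.

**Open Question 3.1.** For pairs with finite mutual diameter, is there a combinatorial parameter that gives the coefficient of $1/\varepsilon$ up to absolute constants?

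## 4 Leave-One-Out Comparative Learning

Fix $x_1,\dots,x_n\in X$, with repetitions allowed. Let $V$ be the set of vectors $(s(x_i))_{i\le n}$, for $s\in S$, that contain no $*$. We identify $b\in B$ with the vector $b_i=b(x_i)$. Call $J\subseteq[n]$ *shattered* if $V$ realizes every sign pattern on $J$. In that case the individuals $x_i$, $i\in J$, are distinct and form a set shattered by $S$.

A *leave-one-out rule* $f$ predicts each label $v_i$ by a sign $f_i$ that is a function of $(v_j)_{j\ne i}$. For a rule or a benchmark $h$, write $e_i(h)=\mathbf 1(h_i\ne v_i)$. For $\eta\ge0$, define the *offset cost*

$$
c_\eta(f;v,b)=\sum_{i=1}^n\Big(e_i(f)-e_i(b)+\eta\,|e_i(f)-e_i(b)|\Big).
$$

Thus $c_0$ is the excess number of mistakes. The extra term in $c_\eta$ will pay for the variance in Section 5.

**Theorem 4.1.**

1. For every $x_1,\dots,x_n$, some random leave-one-out rule satisfies $\mathbb E\,c_0(f;v,b)\le R_n$ for all $v\in V$ and $b\in B$. On some sequence of at most $n$ individuals, no random rule can guarantee less than $R_n/2$.
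2. For every $x_1,\dots,x_n$ and $\eta\in(0,1/10]$, some random leave-one-out rule satisfies
$$\mathbb E\,c_\eta(f;v,b)\le4R_n+4800\,\eta\Delta_n\qquad\text{for all }v\in V,\ b\in B.$$

There are finitely many rules and finitely many pairs of vectors $(v,b)$. By the minimax theorem, it suffices for the upper bounds to fix a distribution of $(v,b)$ on $V\times B$ and find a rule with small average cost. We fix such a distribution and write $\mathsf{cost}_\eta(f)=\mathbb E\,c_\eta(f;v,b)$.

### 4.1 Random Shifting

Given weights $w_i:\{-1,1\}\to[0,1]$ and a function $p:\{-1,1\}^n\to\mathbb R_{\ge0}$, define

$$
\Phi(p)=\sum_{i=1}^n\ \sum_{u\in\{-1,1\}^{[n]\setminus\{i\}}}\ \min_{y\in\{-1,1\}}w_i(y)\,p(u,y),
$$

where $(u,y)$ has $y$ in coordinate $i$. If $p$ is a probability distribution and $v\sim p$, then $\Phi(p)$ is the minimum of $\mathbb E\sum_iw_i(v_i)e_i(f)$ over leave-one-out rules.

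**Lemma 4.2.** Let $p$ be a probability distribution. Given $v\sim p$, one can draw a random set $J\subseteq[n]$ such that

1. conditioned on $J$, the vector $v_J$ is uniform on $\{-1,1\}^J$;
2. $\Pr[i\in J\mid v]\le w_i(v_i)/2$ for every $i$;
3. $\mathbb E|J|\ge\Phi(p)$.

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Write $v=(u,y)$ with $y=v_n$, and define functions of $u$ by

$$
p_\pm(u)=p(u,\pm1),\qquad a_\pm=w_n(\pm1)p_\pm,\qquad q_1=\min\{a_+,a_-\},\qquad q_0=p_++p_--q_1.
$$

Given $v$, draw a bit $\beta$ that equals $1$ with probability $q_1(u)/(2p(u,y))$. This probability is at most $w_n(y)/2$. We have

$$\Pr[u,y,\beta=1]=q_1(u)/2,\qquad\Pr[u,\beta=0]=q_0(u).$$

So conditioned on $\beta$, the distribution of $u$ is proportional to $q_\beta$. Apply the induction hypothesis to this distribution to draw $J'\subseteq[n-1]$ from $u$ with fresh randomness. Let $J=J'\cup\{n\}$ if $\beta=1$, and $J=J'$ otherwise.

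Property 2 is immediate. Property 1 holds because $J$ determines $\beta$, and conditioned on $\beta=1$, the sign $y$ is uniform and independent of $(u,J')$.

For property 3, let $\Phi'$ be the functional for the first $n-1$ coordinates. It is positively homogeneous and superadditive. It also satisfies

$$
\Phi'(\min\{a_+,a_-\})+\Phi'(\max\{a_+,a_-\})\ge\Phi'(a_+)+\Phi'(a_-).
$$

To see this, fix one summand in the definition of $\Phi'$. Its value at $\min\{a_+,a_-\}$ is the smaller of its values at $a_+$ and $a_-$. Its value at $\max\{a_+,a_-\}$ is at least the larger.

Since $q_0=\max\{a_+,a_-\}+(p_+-a_+)+(p_--a_-)$, it follows that

$$
\Phi'(q_1)+\Phi'(q_0)\ge\sum_\pm\big(\Phi'(a_\pm)+\Phi'(p_\pm-a_\pm)\big)=\Phi'(p_+)+\Phi'(p_-),
$$

where the equality uses homogeneity. Therefore

$$
\mathbb E|J|\ge\|q_1\|_1+\Phi'(q_1)+\Phi'(q_0)\ge\|q_1\|_1+\Phi'(p_+)+\Phi'(p_-)=\Phi(p).\qquad∎
$$

### 4.2 Revealing the Labels Gradually

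We will improve a rule several times, using new labels each time. Let $\tau_1,\dots,\tau_n$ be independent uniform times in $(0,1]$, independent of $(v,b)$. A *$t$-rule* is a family of signs $f_i$, where $f_i$ is a function of the times $(\tau_j)_{j\ne i}$ and of the labels $v_j$ with $j\ne i$ and $\tau_j\le t$. Every $t$-rule is a random leave-one-out rule.

**Lemma 4.3.** Let $0\le t<t'\le1$ and let $g$ be a $t$-rule. For each $i$, let $w_i:\{-1,1\}\to[0,1]$ be a weight function that may depend on $g_i$. Then there is a $t'$-rule $f$ with

$$
\mathbb E\sum_iw_i(v_i)\big(e_i(f)-e_i(b)\big)\le\frac{R_n}{t'-t}. \tag{3}
$$

Moreover, if $G\subseteq[n]$ is determined by $b$ and never contains a shattered set of size more than $m$, then

$$
\mathbb E\sum_iw_i(v_i)\big(e_i(f)-e_i(g)\mathbf 1(i\notin G)\big)\le\frac{2m}{t'-t}. \tag{4}
$$

*Proof.* Let $f_i$ minimize the conditional expectation of $w_i(v_i)e_i(f)$ given the information available to a $t'$-rule at $i$. Let $E=\{i:b_i\ne v_i\}$ for (3), and $E=\{i:g_i\ne v_i\}\setminus G$ for (4). Put

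$$Z_i=w_i(v_i)\big(e_i(f)-\mathbf 1(i\in E)\big),\qquad I=\{i:t<\tau_i\le t'\}.$$

Since $Z_i$ is independent of $\tau_i$, we have $\mathbb E\sum_{i\in I}Z_i=(t'-t)\,\mathbb E\sum_iZ_i$. It remains to bound the left side.

Condition on all the times and on the labels $v_j$ with $\tau_j\le t$. This fixes $I$, and it fixes $g_i$ and $w_i$ for $i\in I$. Let $p$ be the conditional distribution of $v_I$. For $i\in I$, the sign $f_i$ is an optimal weighted prediction of $v_i$ from $v_{I\setminus\{i\}}$. Hence $\mathbb E\sum_{i\in I}w_i(v_i)e_i(f)=\Phi(p)$.

Draw $J\subseteq I$ from $v_I$ by Lemma 4.2, using fresh randomness. Properties 2 and 3 give

$$
\mathbb E\sum_{i\in I}Z_i\le\mathbb E\big[|J|-2|J\cap E|\big].
$$

By property 1, $J$ is almost surely shattered and $v_J$ is uniform given $J$.

For (3), the quantity in brackets is $\sum_{i\in J}v_i\diamond b_i$. Its expectation given $J$ is at most $R(B,\{x_i:i\in J\})\le R_n$.

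For (4), the quantity in brackets is at most $\sum_{i\in J}v_ig_i+2|J\cap G|$. The first term has mean zero, and the second is at most $2m$. ∎

### 4.3 A Constant Offset

The offset cost weights a mistake according to whether the unknown benchmark is correct, so Lemma 4.3 does not apply to it directly. We use a growth argument. As long as the offset cost is large, each application of (4) triples a bounded potential, while the error term in (4) only doubles.

**Lemma 4.4.** There is a $(1/2)$-rule $g$ with $\mathsf{cost}_{1/5}(g)\le240\Delta_n$.

*Proof.* Let $r_i\in\{-1,1\}$ maximize $\Pr[b_i=r_i]$. Call $i$ *active* if this probability is at least $1/6$.

If $i$ is inactive, then $\Pr[b_i=v_i]\le1/3$. Predicting a fair coin at $i$ has expected cost at most $\frac12(\frac65\cdot\frac13-\frac45\cdot\frac23)<0$. So some constant prediction has non-positive cost at $i$, and our final rule uses it. From now on we count only active indices.

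Let $G=\{i\text{ active}:b_i=-r_i\}$ and $m=6\Delta_n$. We claim that every shattered $J\subseteq G$ has size at most $m$. Let $b'$ be an independent copy of $b$. The set $\{i\in J:b'_i=r_i\}$ is shattered, and $b$ and $b'$ are opposite on it, so its size is at most $\Delta_n$. Its expected size over $b'$ is at least $|J|/6$, which proves the claim.

For a rule $f$, define the following expected numbers of active indices:

- $A(f)$ counts those with $v_i=r_i$ and $f_i\ne v_i$;
- $M(f)$ counts those with $v_i=-r_i$, $i\in G$ and $f_i\ne v_i$;
- $W(f)$ counts those with $v_i=-r_i$, $i\notin G$ and $f_i=v_i$.

Let $\Psi=W-M-2A$. An index where $f$ is wrong and $b$ is right is counted by $A$ or $M$. At an index counted by $W$, $f$ is right and $b$ is wrong. So the active indices contribute at most

$$
\tfrac65(A+M)-\tfrac45W\le\tfrac45\big(M/2-\Psi\big) \tag{5}
$$

to $\mathsf{cost}_{1/5}(f)$.

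Take $w_i(r_i)=1$ and $w_i(-r_i)=1/2$ for active $i$, and $w_i\equiv0$ otherwise. Let $W_0$ be the expected number of active $i\notin G$ with $v_i=-r_i$. Every rule $f$ satisfies

$$
2\,\mathbb E\sum_iw_i(v_i)e_i(f)=W_0-\Psi(f),\qquad
2\,\mathbb E\sum_{i\notin G}w_i(v_i)e_i(f)\le W_0-\Psi(f)-M(f).
$$

Let $t_j=(1-2^{-j})/2$. Start from the $0$-rule $g^0=r$, and obtain a $t_{j+1}$-rule $g^{j+1}$ from $g^j$ by Lemma 4.3. Write $\Psi_j=\Psi(g^j)$ and $M_j=M(g^j)$. Since $t_{j+1}-t_j=2^{-j-2}$, inequality (4) gives

$$
\Psi_{j+1}\ge\Psi_j+M_j-16m\,2^j. \tag{6}
$$

We have $A(g^0)=W(g^0)=0$, so $\Psi_0+M_0=0$ and $\Psi_1\ge-16m$.

Suppose that $M_j/2-\Psi_j>48m$ for every $j\ge1$. Then (6) gives $\Psi_{j+1}>3\Psi_j+96m-16m\,2^j$. The numbers $y_j=\Psi_j+48m-16m\,2^j$ therefore satisfy $y_1\ge0$ and $y_{j+1}>3y_j$. They tend to infinity, which contradicts $y_j\le n+48m$.

Hence some $j$ has $M_j/2-\Psi_j\le48m$. Use $g^j$ on the active indices. By (5), the cost is at most $\frac45\cdot48\cdot6\Delta_n\le240\Delta_n$. ∎

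### 4.4 General Offsets

*Proof of Theorem 4.1.* The upper bound in part 1 is (3) with $t=0$, $t'=1$ and $w_i\equiv1$. For the lower bound, take a set $U$ attaining $R_n$ and label it uniformly at random. Every rule makes $|U|/2$ mistakes on average, while the best benchmark makes $(|U|-R_n)/2$.

For part 2, let $g$ be the rule of Lemma 4.4, and let $\rho=\mathbb E\sum_i|e_i(g)-e_i(b)|$. If $\rho\ge2400\Delta_n$, then $g$ already suffices:

$$
\mathsf{cost}_\eta(g)=\mathsf{cost}_{1/5}(g)-(1/5-\eta)\rho\le240\Delta_n-\rho/10\le0.
$$

Otherwise, apply (3) to $g$ with $t=1/2$, $t'=1$ and $w_i(y)=(1+\eta g_iy)/2$. For $e\in\{0,1\}$ we have $|e-e_i(g)|=e_i(g)+g_iv_ie$. So the resulting rule $f$ satisfies

$$
\mathbb E\sum_i\Big(e_i(f)-e_i(b)+\eta|e_i(f)-e_i(g)|\Big)\le4R_n+\eta\rho.
$$

By the triangle inequality, $\mathsf{cost}_\eta(f)\le4R_n+2\eta\rho\le4R_n+4800\,\eta\Delta_n$. ∎

## 5 From Leave-One-Out Rules to Comparative Learners

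We now prove Theorem 3.3. The learner averages leave-one-out predictions over prefixes of the data. It then rounds the average at a threshold chosen on fresh data. Set

$$
N=\lfloor n/3\rfloor,\qquad\eta=\min\{1/10,\sqrt{L/\Delta_n}\},\qquad\gamma=\eta/18,\qquad K=4R_n+4800\,\eta\Delta_n,
$$

with $\eta=1/10$ if $\Delta_n=0$. For every sequence of at most $n$ individuals, fix a rule from part 2 of Theorem 4.1. Its cost is at most $K$. Given data points $z_t=(x_t,y_t)$, the learner proceeds as follows.

1. For $N<t\le2N$ and $x\in X$, put $x_1,\dots,x_{t-1},x$ in uniformly random order. Let $q_t(x)$ be the probability that the rule for this sequence predicts $1$ at the position of $x$, given the labels $y_1,\dots,y_{t-1}$. The probability is over both the order and the rule.
2. Let $\bar q=\frac1N\sum_{t=N+1}^{2N}q_t$. For $\theta\in(0,1]$, let $h_\theta(x)=1$ if $\bar q(x)\ge\theta$, and $h_\theta(x)=-1$ otherwise.
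3. Let $E_\theta=\{(x,y):h_\theta(x)\ne h_{1/2}(x)\}$ and $\zeta(x,y)=y\,h_{1/2}(x)$. Let $\hat P$ denote the average over $z_{2N+1},\dots,z_{3N}$. Output $h_{\hat\theta}$, where $\hat\theta$ minimizes $\hat P((\zeta+\gamma)\mathbf 1_{E_\theta})$.

*Proof of Theorem 3.3.* Fix $\mu$, and write $P$ for expectation under $\mu$. Fix $b\in B$ whose error is within $1/n$ of the infimum. Sums over $t$ range over $N<t\le2N$.

**The averaged prediction.** Let $\xi_t$ be the probability that the prediction in step 1 is wrong on $z_t$, minus $\mathbf 1(b(x_t)\ne y_t)$. Whether $b$ is right on $z_t$ determines the sign of this difference. So $|\xi_t|$ is the probability that exactly one of the prediction and $b$ is wrong on $z_t$.

Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_{2N}$. Step 1 is symmetric in the data, so $\xi_{t+1},\dots,\xi_{2N}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the point $z_t$ is a uniform member of the multiset. Averaging Theorem 4.1 over orderings gives

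$$
\mathbb E\big[\xi_t+\eta|\xi_t|\ \big|\ \mathcal G_t\big]\le K/t\le K/N. \tag{7}
$$

Let $Y_t=\xi_t+\frac{2\eta}3|\xi_t|$ and $\lambda=\eta/4$. Then $\lambda Y_t^2\le\frac\eta3|\xi_t|$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get

$$
e^{\lambda Y_t}\le1+\lambda(\xi_t+\eta|\xi_t|),\qquad e^{-\lambda Y_t}\le1-\lambda\big(\xi_t+\tfrac\eta3|\xi_t|\big).
$$

Apply the first inequality and (7) successively for $t=N+1,\dots,2N$. This gives $\mathbb E\exp(\lambda\sum_tY_t)\le e^{\lambda K}$.

Let $m_t=\mathbb E[\xi_t+\frac\eta3|\xi_t|\mid z_1,\dots,z_{t-1}]$. Applying the second inequality successively for $t=2N,\dots,N+1$ gives $\mathbb E\exp(\lambda\sum_t(m_t-Y_t))\le1$. By two uses of Markov's inequality, with probability at least $1-\delta/3$,

$$
\bar m:=\frac1N\sum_tm_t\le\frac KN+\frac{8\ln(6/\delta)}{\eta N}. \tag{8}
$$

**A good threshold exists.** Condition on $z_1,\dots,z_{2N}$. Let $\rho(h,h')$ be the probability under $\mu$ that exactly one of $h,h'$ is wrong. For uniform $\theta$ we have $\Pr_\theta[h_\theta(x)=1]=\bar q(x)$, so

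$$
\mathbb E_\theta\big[\mathsf{err}(h_\theta)-\mathsf{err}(b)+\tfrac\eta3\rho(h_\theta,b)\big]=\bar m.
$$

For each $x$, $h_\theta(x)=h_{1/2}(x)$ with probability at least $1/2$. Hence $\rho(h_{1/2},b)\le2\,\mathbb E_\theta\rho(h_\theta,b)$. The triangle inequality then gives $\mathbb E_\theta P(E_\theta)\le3\,\mathbb E_\theta\rho(h_\theta,b)$. Since $2\gamma=\eta/9$, some $\theta^*$ satisfies

$$
\mathsf{err}(h_{\theta^*})+2\gamma P(E_{\theta^*})\le\mathsf{err}(b)+\bar m. \tag{9}
$$

**The learner finds a good threshold.** The sets $E_\theta$ form two chains under inclusion, one for $\theta\le1/2$ and one for $\theta\ge1/2$. Apply Lemma A.1 to each chain and to each of the functions $\zeta+\gamma/2$ and $-(\zeta+3\gamma/2)$, with $\beta=\gamma/2$ and failure probability $\delta/6$. With probability at least $1-2\delta/3$, every $\theta$ satisfies

$$
P(\zeta\mathbf 1_{E_\theta})-\epsilon_0\le\hat P\big((\zeta+\gamma)\mathbf 1_{E_\theta}\big)\le P\big((\zeta+2\gamma)\mathbf 1_{E_\theta}\big)+\epsilon_0,
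$$

where $\epsilon_0=16\ln(12/\delta)/(\gamma N)$.

Note that $P(\zeta\mathbf 1_{E_\theta})=\mathsf{err}(h_\theta)-\mathsf{err}(h_{1/2})$. Use the left inequality at $\hat\theta$, the minimality of $\hat\theta$, and the right inequality at $\theta^*$. Together with (8) and (9), this gives

$$
\mathsf{err}(h_{\hat\theta})-\mathsf{err}(b)\le\bar m+2\epsilon_0\le O\left(\frac{R_n+\eta\Delta_n+L/\eta}{n}\right)
$$

with probability at least $1-\delta$. Our choice of $\eta$ gives $\eta\Delta_n+L/\eta\le2\sqrt{\Delta_nL}+10L$. ∎

## 6 Mutual Rademacher Complexity and Set Shattering

To prove Lemma 3.4, we replace $B$ by a total class, show that this class cannot set-shatter many large sets, and bound its packing numbers.

*Proof of Lemma 3.4.* Choose $m_0$ such that $B$ does not set-shatter any $k+1$ disjoint sets of size $m_0$ whose union is shattered by $S$. Let $U$ be shattered by $S$, with $|U|=u$. Since $R(B,U)\le u$, it suffices to prove $R(B,U)=O(\sqrt{ku})$ when $u$ exceeds a threshold depending only on $(S,B)$. We assume throughout that $u$ is large in this sense. Put

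$$q=2^{k+1},\qquad t=u^{2/3},\qquad T=\lceil u^{3/4}\rceil.$$

**Passing to a total class.** The VC dimension of $B$ on $U$ is at most $d=\mathsf{VC}(S,B)$. By (F2), there is a class $\bar F\subseteq\{-1,1\}^U$ with $\ln|\bar F|=O(d\log^2u)$ that extends every benchmark on $U$.

For each $\sigma$, let $b_\sigma$ attain the maximum in Definition 2.3, and let $\phi(\sigma)$ be the maximum value. Let $f_\sigma\in\bar F$ extend $b_\sigma$. Then

$$
\langle\sigma,f_\sigma\rangle=\phi(\sigma)+2\,\big|\{x\in U:f_\sigma(x)=\sigma(x),\ b_\sigma(x)=*\}\big|. \tag{10}
$$

Define

$$
\Sigma_f=\{\sigma:f_\sigma=f,\ \phi(\sigma)\ge0,\ \langle\sigma,f\rangle\le t\},\qquad F=\Big\{f\in\bar F:\Pr[\sigma\in\Sigma_f]\ge\frac1{u|\bar F|}\Big\}.
$$

By Hoeffding's inequality, the probability that $\phi(\sigma)\ge0$ and $f_\sigma\notin F$ is at most $|\bar F|e^{-t^2/(2u)}+1/u\le2/u$. If $F$ is empty, this gives $R(B,U)\le2$. Otherwise, fix $f_0\in F$. By (10),

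$$
R(B,U)\le2+\mathbb E\max\Big\{0,\max_{f\in F}\langle\sigma,f\rangle\Big\}\le2+R(F,U)+\mathbb E|\langle\sigma,f_0\rangle|\le2+R(F,U)+\sqrt u. \tag{11}
$$

**The class $F$ does not set-shatter $k+1$ disjoint sets of size $T$.** Suppose it does, with witnesses $f_1,\dots,f_q$. Draw independent uniform $\sigma_1,\dots,\sigma_q$. Call $x$ *good* if $\sigma_l(x)=f_l(x)$ for all $l$.

By the Chernoff bound, each of the $k+1$ sets contains at least $2^{-q-1}T$ good individuals, except with probability at most $(k+1)\exp(-2^{-q}T/8)$. The event that $\sigma_l\in\Sigma_{f_l}$ for all $l$ has probability at least $(u|\bar F|)^{-q}$, which is larger. So we can fix $\sigma_1,\dots,\sigma_q$ with both properties.

By (10), $b_{\sigma_l}$ agrees with $f_l$ on all but at most $t$ good individuals. Each set therefore contains at least $2^{-q-1}T-qt\ge m_0$ individuals on which $b_{\sigma_l}=f_l$ for all $l$. These subsets are set-shattered by $B$, contradicting the choice of $m_0$.

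**Packing numbers of $F$.** We adapt Dudley's sampling argument. Let $\gamma\in(0,1]$ and $M=\lceil(11/\gamma)^{2k}\rceil$. Suppose $F'\subseteq F$ has size $M$ and pairwise distances at least $\gamma u$. Sample $m=\lceil3\gamma^{-1}\ln M\rceil$ independent uniform individuals from $U$. The members of $F'$ have distinct restrictions to the sample, except with probability at most $M^2e^{-\gamma m}\le1/M$.

Consider any family $(f_\xi)_{\xi\in\{-1,1\}^{k+1}}$ in $F'$. The $k+1$ sets $\{x:f_\xi(x)=\xi_j\text{ for all }\xi\}$ are disjoint and set-shattered by $F$. So one of them has size less than $T$. By a union bound over families and over sample positions, $F'$ shatters some $k+1$ sampled individuals with probability at most $m^{k+1}M^qT/u$.

For fixed $k$, the factor $m^{k+1}M^q$ is at most polynomial in $1/\gamma$. So there is $c=c(k)>0$ such that this probability is below $1/2$ whenever $\gamma\ge\gamma_0:=u^{-c}$. For such $\gamma$, there is a sample on which $F'$ has $M$ distinct restrictions and VC dimension at most $k$.

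Sauer's lemma now gives $M\le(em/k)^k$. With $y=M^{1/k}$, this implies $y\le4e\gamma^{-1}\ln y\le4e\gamma^{-1}\sqrt y$. That contradicts $\sqrt y\ge11/\gamma$.

Thus $\mathcal P(\gamma)\le(11/\gamma)^{2k}$ for $\gamma\ge\gamma_0$, and $\mathcal P(\gamma)\le|\bar F|$ for all $\gamma$. By (F3),

$$
R(F,U)=O\Big(\sqrt{ku}+\sqrt{\gamma_0\,u\ln|\bar F|}\Big)=O(\sqrt{ku}),
$$

because $\gamma_0\ln|\bar F|\le1$ for large $u$. Substituting into (11) finishes the proof. ∎

## 7 Lower Bounds

**Theorem 7.1.**

1. If $\mathsf{SVC}(S,B)\ge k\ge1$ and $\varepsilon,\delta\in(0,c_0)$, then $\#\mathsf{CompL}(S,B,\varepsilon,\delta)=\Omega((k+L)/\varepsilon^2)$.
2. For $2\le d\le D$, some total pair with $\mathsf{VC}(S,B)=d$ and $\mathsf{VC}(S)=D$ satisfies the lower bound in (2) for all $\varepsilon,\delta\in(0,c_0)$.
3. For every large integer $r$, some total pair with $\mathsf{VC}(S,B)=1$ and $\Delta=2r$ has $\#\mathsf{CompL}(S,B,\varepsilon,1/4)=\Omega(\Delta/\varepsilon)$ for all $\varepsilon\le2^{-r}$.

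As in Ben-David and Urner (2014), we imitate label noise with deterministic labels. We use parities for this, so that the source class has small VC dimension.

Let $C$ be a finite set of *cells*, partitioned into $g$ *groups* by a map $\kappa:C\to[g]$. Let $H\subseteq\{-1,1\}^C$ and $r\ge2$. On the domain $C\times\mathbb F_2^r$, define two classes:

- $S_0$ consists of the functions $s_a(c,u)=(-1)^{\langle a_{\kappa(c)},u\rangle}$ for $a_1,\dots,a_g\in\mathbb F_2^r$;
- $B_0$ consists of the functions $(c,u)\mapsto h(c)$ for $h\in H$.

Let $(S_1,B_1)$ be obtained by adding an individual $\bot$ that every hypothesis labels $1$.

**Lemma 7.2.** Suppose $\#\mathsf{CompL}(S_0,B_0,\alpha,\delta)\le m$. Then some learner has the following guarantee for every distribution $Q$ over $C\times\{-1,1\}$ that has a Bayes classifier in $H$. Given $m$ points from $Q$, it comes within $3\alpha$ of the Bayes error, except with probability at most

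$$
\delta+\Pr[\text{some group receives more than }r/2\text{ points}]+\frac{g}{\alpha^2(2^{r/2}-1)}.
$$

**Lemma 7.3.** Let $m\ge6\ln(1/\delta)$ be an integer. If $\#\mathsf{CompL}(S_0,B_0,\alpha,2\delta)>m$, then $\#\mathsf{CompL}(S_1,B_1,\varepsilon,\delta)>m\alpha/(2\varepsilon)$ for every $\varepsilon\le\alpha$.

We deduce the theorem from these lemmas before proving them.

*Proof of Theorem 7.1.* **Part 1.** Take $C=[k]$, $g=1$ and $H=\{-1,1\}^C$. For any $r$, identify the domain $C\times\mathbb F_2^r$ with $k$ sets of size $2^r$ from Definition 2.2. The restrictions of $S$ and $B$ to this domain contain $S_0$ and $B_0$. So a learner for $(S,B)$ using $m$ points is also one for $(S_0,B_0)$. For large $r$, Lemma 7.2 turns it into an agnostic learner for $H$ with excess error $3\varepsilon$ and failure probability at most $2\delta$. Now apply (F4).

**Part 2.** Take $C=[d]$, $g=1$, $r=D$ and $H=\{-1,1\}^C$. Then $\mathsf{VC}(S_1)=D$ and $\mathsf{VC}(B_1)=d$. Both classes shatter $\{(c,\mathbf e_c):c\in[d]\}$, where $\mathbf e_c$ is a standard basis vector. So $\mathsf{VC}(S_1,B_1)=d$.

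Let $\ell=d+L$, and let $C_1$ be a large absolute constant. If $D\le C_1\ell$, the claim follows from the lower bound in (1). Otherwise, set

$$\alpha=\max\{\varepsilon,\sqrt{\ell/D}\},\qquad m=\lfloor c_1\ell/\alpha^2\rfloor\le D/2.$$

For large $C_1$ and small $c_0$, we have $\alpha\le c_1$, $m\ge6L$, and

$$\frac1{\alpha^2(2^{D/2}-1)}\le\frac D{2^{D/2}-1}\le\delta.$$

Lemma 7.2 and (F4) give $\#\mathsf{CompL}(S_0,B_0,\alpha,2\delta)>m$. By Lemma 7.3, the sample complexity of $(S_1,B_1)$ is

$$\Omega\big(\ell/(\alpha\varepsilon)\big)=\Omega\big(\min\{\ell/\varepsilon^2,\sqrt{\ell D}/\varepsilon\}\big).$$

This matches (2), because $D\ge L$.

**Part 3.** Take $M=2^{\lfloor r/10\rfloor}$ cells, each in its own group. Let $H=\{h_j:j\in C\}$, where $h_j(c)=1$ exactly when $c=j$. Then $\mathsf{VC}(S_1,B_1)=1$. Two distinct benchmarks disagree on exactly two cells, so $\Delta=2r$.

Let $Q_j$ choose $c$ uniformly and set $y=h_j(c)$ with probability $3/4$. Under $Q_j$, every classifier other than $h_j$ exceeds the Bayes error by at least $1/(2M)$. Set $\alpha=1/(7M)$ and $m=\lfloor Mr/100\rfloor$, and suppose that $\#\mathsf{CompL}(S_0,B_0,\alpha,1/2)\le m$.

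A given cell receives more than $r/2$ points with probability at most $(e/50)^{r/2}$. Also $g/\alpha^2\le49\cdot2^{0.3r}$. So Lemma 7.2 recovers $j$ with probability at least $1/2-o(1)$ as $r\to\infty$.

On the other hand, $\mathrm{KL}(Q_j\|Q_{j'})=(\ln3)/M$ for $j\ne j'$. For uniform $j$, Fano's inequality bounds the probability of recovery by

$$\frac{m(\ln3)/M+\ln2}{\ln M}\le0.16+o(1).$$

This is a contradiction for large $r$. Lemma 7.3 now gives the lower bound $m\alpha/(2\varepsilon)=\Omega(r/\varepsilon)$. ∎

*Proof of Lemma 7.2.* Draw independent uniform nonzero vectors $a_1,\dots,a_g$. Replace each data point $(c,y)$ by $((c,u),y)$, where $u$ is uniform subject to $s_a(c,u)=y$. Given $a$, the new points are i.i.d. from a distribution $\mu_a$ consistent with $S_0$, and each benchmark has the same error as under $Q$. Run the comparative learner to get $f$. Output the sign of $\bar f(c)=\mathbb E_uf(c,u)$, where $u$ is uniform on $\mathbb F_2^r$.

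Given $(c,y)$, the density of $u$ with respect to the uniform distribution is $1+y\,s_a(c,u)$. For each group of positive probability, let $\varphi_j(u)=\mathbb E_Q[f(c,u)\mid\kappa(c)=j]$, with Fourier coefficients $\hat\varphi_j$. Then

$$
\mathbb E_{\mu_a}[y\,f(c,u)]=\mathbb E_Q[y\bar f(c)]+\sum_j\Pr_Q[\kappa(c)=j]\,\hat\varphi_j(a_j).
$$

Condition on the new data points and on the comparative learner's randomness. This fixes $f$. Each $a_j$ is then uniform among the nonzero solutions of the linear equations given by the points in group $j$. If there are at most $r/2$ such points, there are at least $2^{r/2}-1$ nonzero solutions. By Parseval's identity, at most $\alpha^{-2}$ vectors $a_j$ have $|\hat\varphi_j(a_j)|>\alpha$.

Let $h^*\in H$ be a Bayes classifier. Outside the stated failure probability, $f$ has excess error at most $\alpha$ and every $|\hat\varphi_j(a_j)|\le\alpha$. Hence $\mathbb E_Q[y(h^*(c)-\bar f(c))]\le3\alpha$. With $\nu_c=|\mathbb E_Q[y\mid c]|$, the excess error of the output is

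$$
\mathbb E_c\big[\nu_c\mathbf 1(\operatorname{sign}\bar f(c)\ne h^*(c))\big]\le\mathbb E_c\big[\nu_c(1-h^*(c)\bar f(c))\big]=\mathbb E_Q[y(h^*(c)-\bar f(c))]\le3\alpha.\qquad∎
$$

*Proof of Lemma 7.3.* Let $p=\varepsilon/\alpha$, and suppose a learner for $(S_1,B_1)$ uses $n\le m/(2p)$ points. Given $m$ points from a distribution $\mu$ consistent with $S_0$, simulate $n$ points from the mixture that draws from $\mu$ with probability $p$ and equals $(\bot,1)$ otherwise. By the Chernoff bound, the $m$ points run out with probability at most $e^{-m/6}\le\delta$. Excess error at most $\varepsilon$ on the mixture implies excess error at most $\varepsilon/p=\alpha$ on $\mu$. Thus $\#\mathsf{CompL}(S_0,B_0,\alpha,2\delta)\le m$, a contradiction. ∎

## Appendix A: Helper Lemma

**Lemma A.1.** Let $\hat P$ be the empirical distribution of $N$ i.i.d. points from a discrete distribution $P$. Let $\mathcal E$ be a family of sets totally ordered by inclusion, let $\varphi$ be a function with $|\varphi|\le2$, and let $\beta>0$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies

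$$
(P-\hat P)(\varphi\mathbf 1_E)\le\beta\,(P+\hat P)(E)+\frac{8\ln(2/\delta)}{\beta N}.
$$

*Proof.* Let $z_1,\dots,z_N$ be the sample, and let $\sigma_j$ be independent uniform signs. Define

$$
Z=N\sup_E\big[(P-\hat P)(\varphi\mathbf 1_E)-\beta(P+\hat P)(E)\big],\qquad M=\sup_E\sum_{j:z_j\in E}\big(\sigma_j\varphi(z_j)-\beta\big).
$$

By Jensen's inequality, replacing $P$ with the empirical distribution of an independent sample $z'_1,\dots,z'_N$ can only increase $\mathbb Ee^{\beta Z/8}$. Now swap $z_j$ and $z_j'$ according to $\sigma_j$. The resulting supremum is at most a sum of two variables, each distributed as $M$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\beta Z/8}\le\mathbb Ee^{\beta M/4}$.

Fix the sample and order it so that every $E\in\mathcal E$ selects a prefix. Since $\cosh(\beta)e^{-\beta^2/2}\le1$, the sequence $\exp\big(\frac\beta2\sum_{j\le l}(\sigma_j\varphi(z_j)-\beta)\big)$ is a supermartingale in $l$. Ville's inequality gives $\Pr[M\ge a]\le e^{-\beta a/2}$ for $a\ge0$. Hence $\mathbb Ee^{\beta M/4}\le2$, and Markov's inequality completes the proof. ∎
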